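\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cA}{{\cal A}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cG}{{\cal G}}
\newcommand{\ld}{\operatorname{ld}}

\begin{document}
\title{The optimal number of stages for group testing in hypergraphs of bounded VC dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Group testing in hypergraphs of bounded VC dimension}
\institute{}
\maketitle

\begin{abstract}
In group testing on a hypergraph $(V,E)$ with hyperedges of size at most $d$, the defective set is known to be a member of $E$. Adaptive algorithms find it with $O(\log|E|+d)$ tests, and an algorithm of De Bonis finds it in $s$ stages with $O(sd^{1/s}\log|E|+sd)$ tests. Many hypergraphs that model geographical or social clustering have bounded VC dimension, and we determine how much adaptivity such hypergraphs require. For every fixed VC dimension $v\ge2$, the optimal worst-case coefficient of $\log|E|$ for deterministic $s$-stage algorithms is
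$$\max\{1,\;d^{1/s}(1-1/v)^{s/2}\}$$
up to a factor polylogarithmic in $d$. The number of stages necessary and sufficient to reach $O(\log|E|+d)$ tests is
$$(1+o(1))\sqrt{2\log d\,/\log\tfrac{v}{v-1}}.$$
In particular, for fixed $s$ the factor $d^{1/s}$ is unavoidable already in VC dimension two. We also show that the optimal number of stages drops to $\Theta(\log^*d)$ when the Littlestone dimension is bounded, and to one when the VC dimension is one.
\end{abstract}

\section{Introduction}
In group testing one has to identify the defective elements of a population by testing groups of elements. A test is positive exactly when the group contains a defective. The problem goes back to Dorfman's work on blood screening \cite{dor}, and it has many applications in molecular biology \cite{dh}. Laboratory tests are slow but can be run in parallel. One therefore looks for algorithms that work in few {\em stages}, where the tests of a stage depend only on the responses from earlier stages.

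Prior knowledge about an infection can be described by a hypergraph $(V,E)$ whose hyperedges are the possible defective sets \cite{gls}. This model is motivated by infections that follow geography or community structure \cite{niko}. Hypergraphs of this origin are far from arbitrary. The sets cut out of a planar population by discs, by rectangles, or by any semialgebraic regions of bounded complexity have bounded VC dimension \cite{mat}. So do the balls of a planar contact network \cite{cev}, and so do unions of a bounded number of such sets. Groups that pairwise share a bounded number of members have the stronger property of bounded Littlestone dimension. This paper asks how many stages are needed, under these assumptions, to do as well as a fully adaptive algorithm.

\subsection{Related work and our contribution}
In classical group testing, $E$ consists of all sets of at most $d$ elements. There, two stages already attain the information theoretic bound up to a constant factor \cite{dgv}.

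For an arbitrary hypergraph with hyperedges of size at most $d$, adaptive algorithms use $O(\log|E|+d)$ tests \cite{tri,vor}, and this is optimal in the worst case \cite{gls}. A version with a prior distribution on $E$ is studied in \cite{nss}. One stage suffices for $O(d\log|E|)$ tests \cite{gls}. De Bonis \cite{sofsem} reduced the coefficient of $\log|E|$ to $O(\sqrt d)$ with three stages, and then \cite{db} gave an $s$-stage algorithm with $O(sd^{1/s}\log|E|+sd)$ tests. The last result is our starting point. We know of no published lower bound that rules out $O(\log|E|+d)$ tests in two stages, and of no previous study of the number of stages in terms of the VC dimension.

\smallskip
Fix $v\ge2$, and put
\begin{equation}\label{eq:def}
\gamma=1-\frac1v,\qquad F(s)=d^{1/s}\gamma^{s/2},\qquad
\sigma=\sqrt{\frac{2\log d}{\log(1/\gamma)}}.
\end{equation}
The function $F$ is decreasing and $F(\sigma)=1$. We construct hypergraphs of VC dimension at most $v$ on which every $s$-stage algorithm needs $\Omega(s^{-1}F(s)\log|E|)$ tests (Theorem~\ref{thm:lower}). We also give an $s$-stage algorithm that uses
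$$O\big((sF(s)+\log d\log\log d)\log|E|+d\big)$$
tests on every such hypergraph (Theorem~\ref{thm:upper}). A further argument removes the logarithmic factors at the price of $o(\sigma)$ extra stages (Theorem~\ref{thm:linear}). The following table gives the worst-case number of stages that is necessary and sufficient for $O(\log|E|+d)$ tests.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Hypergraphs & Stages & \\
\hline
VC dimension $1$ & $1$ & Proposition~\ref{prop:one}\\
Littlestone dimension $\ell\ge2$ & $\Theta(\log^*d)$ & Theorems~\ref{thm:ldup} and~\ref{thm:ldlow}\\
VC dimension $v\ge2$ & $(1+o(1))\,\sigma$ & Corollary~\ref{cor:stages}\\
\hline
\end{tabular}
\end{center}
Thus the classical two-stage theorem fails for every constant number of stages, even if any two hyperedges share at most one vertex. On the other hand, $O(\sqrt{\log d})$ stages suffice for every hereditary class other than the class of all hypergraphs (Corollary~\ref{cor:hered}).

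The square root arises as follows. The algorithm of \cite{db} shrinks, in each stage, the distance between the hyperedges that remain possible. We show that in VC dimension $v$ the same stage can also multiply the logarithm of their number by about $\gamma$. With an equal budget for each stage, stage $i$ can then shrink the distance by a factor of about $\gamma^{-i}$. The product of these factors reaches $d$ after about $\sigma$ stages. The lower bound realizes the same geometric decay in a nested random hypergraph, in which each level hides the next ones.

Several ingredients come from earlier work. The shrinking step is that of De Bonis \cite{db}. Vorobyev \cite{vor} groups vertices by degree, as we do in Lemma~\ref{lem:thin}. Choosing a random set system that defeats all short designs at once is a method used, for instance, in \cite{ablp,ekt}. Other borrowed ideas are credited where they are used.

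\section{Notations and terminology}
We write $[n]=\{1,\dots,n\}$. Logarithms are binary, and $\log^*$ is the iterated logarithm. We identify a finite hypergraph with its set $E$ of hyperedges. Its {\em rank} is the largest size of a hyperedge. It is {\em uniform} if all hyperedges have the same size, and {\em linear} if any two of them share at most one vertex. We denote by $E_x$ the set of hyperedges that contain the vertex $x$.

The {\em traces} of $E$ on a vertex set $X$ are the sets $e\cap X$ with $e\in E$. The {\em VC dimension} of $E$ is the largest size of a set $X$ all of whose subsets are traces on $X$. It does not increase when we delete hyperedges or pass to the traces on a set. By the Sauer--Shelah lemma \cite{sauer,shelah}, a hypergraph of VC dimension at most $v$ has at most
\begin{equation}\label{eq:sauer}
\sum_{i\le v}\binom{|X|}{i}\le(|X|+1)^v
\end{equation}
traces on any set $X$.

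The {\em Littlestone dimension} $\ld(E)$ \cite{lit} is defined recursively. We have $\ld(E)\ge0$ if and only if $E\neq\emptyset$. We have $\ld(E)\ge\ell+1$ if and only if some vertex $x$ satisfies both $\ld(E_x)\ge\ell$ and $\ld(E\setminus E_x)\ge\ell$. This dimension does not increase when we delete hyperedges. In a linear hypergraph $\ld(E_x)\le1$ for all $x$, and hence $\ld(E)\le2$.

The dimensions $v$ and $\ell$ are fixed throughout, and implied constants may depend on them. The symbols $\gamma$, $F$ and $\sigma$ are always those of (\ref{eq:def}). Factors such as $\log\log d$ in asymptotic bounds are taken to be at least $1$.

\section{The group testing model}
The algorithm knows $E$ and has to identify an unknown defective hyperedge $e^*\in E$. A test is a vertex set $T$, and it is positive if and only if $T\cap e^*\ne\emptyset$. Algorithms are deterministic. The tests of a stage, and their number, may depend on the responses from all earlier stages.

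We call $E$ {\em $(s,t)$-searchable} if some algorithm always identifies $e^*$ with at most $s$ stages and at most $t$ tests in total. We may assume that the algorithm respects these limits on every sequence of responses. We denote by $T_s(E)$ the least such $t$, so that $T_s(E)\ge\log|E|$. A hypergraph with two or more hyperedges is not $(0,t)$-searchable.

At any moment, the {\em candidates} are the hyperedges consistent with all responses so far. An algorithm designed for the traces of $E$ on a set $W$ can be run on $E$ by intersecting each of its tests with $W$.

\section{Lower bound on the number of tests of $s$-stage algorithms}
Given a collection of tests and sets $A\subseteq U$, let $U_A$ be the set of vertices of $U$ that belong to no test disjoint from $A$. Then $A\subseteq U_A$, and every set $B$ with $A\subseteq B\subseteq U_A$ gives the same responses as $A$. The following form of the counting bound says that $U_A$ is usually large.

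\begin{lemma}\label{lem:mask}
Fix $t$ tests, a set $U$, and an integer $1\le k\le|U|$. At least half of the $k$-subsets $A$ of $U$ satisfy $|U_A|\ge2^{-(t+1)/k}|U|$.
\end{lemma}
\begin{proof}
The set $U_A$ takes at most $2^t$ values. Let $Y$ be a value with $|Y|<2^{-(t+1)/k}|U|$. If $U_A=Y$ then $A\subseteq Y$. For a random $A$ this has probability at most $(|Y|/|U|)^k<2^{-t-1}$. Now sum over $Y$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every $v\ge2$ there is a constant $c>0$ with the following property. For all integers $d\ge2$, $s\ge1$ and $m\ge2^d$, there is a $d$-uniform hypergraph $E$ of VC dimension at most $v$ such that $|E|\le m$ and
$$T_s(E)\ \ge\ \max\Big\{1,\ \frac cs\,d^{1/s}\Big(1-\frac1v\Big)^{s/2}\Big\}\,\log m .$$
\end{theorem}
\begin{proof}
Let $d_0$ be sufficiently large in terms of $v$, let $c=\min\{1/(512v^2),1/d_0\}$, and put $L=\log m$. If $cF(s)/s\le1$, take $m$ disjoint hyperedges. Otherwise $d>d_0$ and $s<\sigma$. Put $t=\lfloor cF(s)L/s\rfloor$, so that $L/2\le t\le L^2$. We construct a hypergraph that is not $(s,t)$-searchable.

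\smallskip\noindent{\em Parameters.}
Let $\varepsilon=1/(16vs)$ and $\beta=\gamma-4\varepsilon$. Then $\beta\ge3/8$ and $\beta^s\ge\gamma^s(1-8\varepsilon s)\ge\frac34\gamma^s$. For $1\le i\le s+1$ put
$$l_i=\frac{\beta^{i-1}L}{2v},\qquad n_i=\lceil2^{l_i}\rceil,\qquad z_i=2^{\varepsilon l_i}.$$
Let $d_{s+1}=1$, and for $i\le s$ let
\begin{equation}\label{eq:di}
d_i=\Big\lceil\frac{2t}{\varepsilon l_{i+1}}\Big\rceil d_{i+1}.
\end{equation}
Since $t\ge l_1$, every ratio $d_i/d_{i+1}$ is at least $v$. Hence
$$\sum_{i=1}^{s+1}d_i\le2d_1\le2\prod_{i=1}^s\frac{4t}{\varepsilon l_{i+1}}
=2\Big(\frac{128v^2st}{L\,\beta^{(s+1)/2}}\Big)^s\le2\big(256v^2c\,d^{1/s}\big)^s\le d .$$
Since $s=O(\sqrt{\log d})$, we have $\varepsilon\beta^s/(2v)\ge d^{-1/2}\ge L^{-1/2}$. Thus $z_i\ge2^{\sqrt L}$ for all $i$. As $d\le L$ and $t\le L^2$, a large $d_0$ makes every $z_i$ exceed each of the finitely many polynomials in $d$ and $t$ that occur below. We use this without further mention. We also have $n_i\ge z_i^{32}$ and, for $i\le s$, $n_{i+1}\ge2^{l_{i+1}}\ge z_i^{12}$.

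\smallskip\noindent{\em The induction.}
For $i=s+1,s,\dots,1$ we construct a hypergraph $E_i$ on $[n_i]$ with three properties.
\begin{enumerate}
\item[(A)] All hyperedges have size $d_i+\dots+d_{s+1}$, and $\log|E_i|\le2(l_i+\dots+l_{s+1})$.
\item[(B)] There is no set $X$ of $v+1$ vertices such that $X$ and all its $v$-subsets are traces of $E_i$ on $X$.
\item[(C)] Let $U\subseteq[n_i]$ and $D\subseteq E_i$ satisfy $|U|\ge z_i^{-1/d_i}n_i$ and $|D|\le z_i^{-2v}|E_i|$. Then $\{e\in E_i\setminus D:\,e\subseteq U\}$ is not $(s+1-i,t)$-searchable.
\end{enumerate}
This will prove the theorem. By (A), $\log|E_1|\le2l_1/(1-\beta)\le L$. By (B), the VC dimension of $E_1$ is at most $v$. By (C), $E_1$ is not $(s,t)$-searchable. Adding the same new vertices to all hyperedges makes $E_1$ $d$-uniform and preserves these facts.

Let $E_{s+1}$ consist of all singletons of $[n_{s+1}]$. Properties (A) and (B) are clear. In (C), at least $|U|-|D|\ge n_{s+1}/(2z_{s+1})\ge2$ hyperedges remain, as required.

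Now let $i\le s$. Write $n,z,k$ for $n_i,z_i,d_i$, and write $n',z',k',E'$ for $n_{i+1}$, $z_{i+1}$, $d_{i+1}$, $E_{i+1}$. A {\em block} is a pair $(A,\varphi)$, where $A$ is a $k$-subset of $[n]$ and $\varphi:[n']\to[n]\setminus A$ is an injection. Its {\em support} is $A\cup\varphi([n'])$, which has size $k+n'\le3n^\beta\le n$. Its {\em hyperedges} are the sets $A\cup\varphi(f)$ with $f\in E'$. Choose $M=\lceil nz^2\rceil$ blocks independently and uniformly at random.

\smallskip\noindent{\em Many blocks survive one stage.}
Fix $t$ tests and a set $U\subseteq[n]$ with $|U|\ge z^{-1/k}n$. Put $\alpha'=(z')^{-1/k'}$, and note that $\alpha'\ge1/z$. Call a block {\em useful} if $A\subseteq U$ and $|\varphi^{-1}(U_A)|\ge\alpha'n'$. We claim that a random block is useful with probability at least $1/(8z)$.

First, $|U|\ge n/z\ge2k^2$, and so
$$\Pr[A\subseteq U]\ge\Big(\frac{|U|-k}n\Big)^k\ge\frac1z\Big(1-\frac{k^2}{|U|}\Big)\ge\frac1{2z}.$$
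Given $A\subseteq U$, Lemma~\ref{lem:mask} shows that with probability at least $1/2$ we have $|U_A|\ge\alpha n$, where $\alpha=2^{-(t+1+\varepsilon l_i)/k}$. By (\ref{eq:di}) we have $\alpha'\le2^{-2t/k}$. Since $t+1+\varepsilon l_i\le2t-2$, it follows that $\alpha\ge2^{2/k}\alpha'\ge(1+1/k)\alpha'$.

Given such an $A$, the variable $|\varphi^{-1}(U_A)|$ is hypergeometric. Its mean $\mu$ satisfies
$$\mu\ge n'\Big(\alpha-\frac kn\Big)\ge\Big(1+\frac1{2k}\Big)\alpha'n',$$
and its variance is at most $\mu$. By Chebyshev's inequality, it is smaller than $\alpha'n'$ with probability at most $(2k+1)^2/\mu\le(2k+1)^2z/n'\le1/2$. This proves the claim.

By the Chernoff bound, the probability that fewer than $M/(16z)$ blocks are useful is at most $\exp(-nz/64)$. There are at most $2^{n(t+1)}$ choices of $U$ and of the tests. So, with probability greater than $1/2$,
\begin{equation}\label{eq:useful}
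\mbox{for every such choice, at least $M/(16z)$ blocks are useful.}
\end{equation}

\smallskip\noindent{\em Few hyperedges overlap another block.}
Call a hyperedge of a block {\em bad} if some $v$ of its vertices lie in the support of a single other block. We have $v(1-\beta)=1+4v\varepsilon$ and $n^\varepsilon\ge z$. So a given hyperedge of a given block is bad with probability at most
$$d^vM(3n^{\beta-1})^v\le2(3d)^vz^{2-4v}\le\tfrac12z^{-2v},$$
where the last inequality uses $v\ge2$. By Markov's inequality, with probability at least $1/2$, at most $z^{-2v}M|E'|$ hyperedges are bad, counted block by block.

Fix blocks for which this bound and (\ref{eq:useful}) both hold. Let $E_i$ consist of their hyperedges that are not bad. Each of these has at least $v$ vertices, and therefore comes from only one block. Property (A) holds because $\log M\le2l_i$.

\smallskip\noindent{\em Property} (B).
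Suppose that $X$ violates (B). Let $e\in E_i$ contain $X$, and let $(A,\varphi)$ be the block of $e$. For each $x\in X$ choose $e_x\in E_i$ with $e_x\cap X=X\setminus\{x\}$. Since $e$ is not bad, the $v$-set $X\setminus\{x\}$ lies in the support of no other block. Hence $e_x$ also comes from $(A,\varphi)$. As $A\subseteq e_x$, we get $x\notin A$. Thus $X$ lies in the image of $\varphi$, and $\varphi^{-1}(X)$ violates (B) for $E'$, a contradiction.

\smallskip\noindent{\em Property} (C).
Let $U$ and $D$ be as in (C). Call a hyperedge of a block {\em lost} if it is bad or belongs to $D$. At most $2z^{-2v}M|E'|$ hyperedges are lost. Call a block {\em damaged} if more than $(z')^{-2v}|E'|$ of its hyperedges are lost. Since $(z')^{2v}=z^{2v\beta}\le z^{2v-2}$, at most $2M/z^2<M/(16z)$ blocks are damaged.

Suppose that an algorithm contradicts (C). Pad its first stage with empty tests, so that it has $t$ tests. By (\ref{eq:useful}), some block $(A,\varphi)$ is useful for $U$ and these tests and is not damaged. Put $U'=\varphi^{-1}(U_A)$, and let $D'$ be the set of $f\in E'$ for which $A\cup\varphi(f)$ is lost. Then $U'$ and $D'$ satisfy the hypotheses of (C) for $E'$.

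Let $f\in E'\setminus D'$ with $f\subseteq U'$. The hyperedge $A\cup\varphi(f)$ belongs to $E_i\setminus D$ and is contained in $U_A\subseteq U$. It gives the same responses as $A$ in the first stage. So the remaining $s-i$ stages distinguish all these hyperedges. On them, a test $T$ that meets $A$ is always positive, and any other test $T$ acts as the test $\varphi^{-1}(T)$ on $f$. Hence $\{f\in E'\setminus D':\,f\subseteq U'\}$ is $(s-i,t)$-searchable. This contradicts (C) for $E'$. \qed
\end{proof}

For fixed $s$, Theorem~\ref{thm:lower} matches the upper bound of \cite{db}.

\begin{corollary}
Let $s$ be fixed and let $m\ge2^d$. The maximum of $T_s(E)$ over the hypergraphs of rank at most $d$ with at most $m$ hyperedges is $\Theta(d^{1/s}\log m)$. This order is attained by a uniform hypergraph of VC dimension at most two.
\end{corollary}

\section{Tools for discarding hyperedges}
Our algorithms combine two steps. A {\em shrinking step} brings the candidates closer to one another, and a {\em thinning step} reduces their number.

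\subsection{Bringing the candidates closer}
The following lemma is known \cite{sofsem,gls}. We include its short proof.

\begin{lemma}\label{lem:sep}
Let $\lambda,b,r\ge1$, and let $\cA$ be a family of at most $2^\lambda$ sets of size at most $b$. There are $O(r\lambda)$ tests such that any $A,B\in\cA$ with the same responses satisfy $|A\setminus B|<b/r$.
\end{lemma}
\begin{proof}
Put each vertex in each of $\lceil16r\lambda\rceil$ tests independently with probability $1/(2b)$. Let $|A\setminus B|\ge b/r$. A test misses $B$ with probability at least $1/2$. Independently, it meets $A\setminus B$ with probability at least $1-\exp(-1/(2r))\ge1/(4r)$. So the expected number of such pairs with the same responses is at most $2^{2\lambda}\exp(-2\lambda)<1$. \qed
\end{proof}

Following \cite{db}, we maintain a {\em center} $Z\subseteq V$ and a {\em radius} $b$ such that $|e\setminus Z|\le b$ for every candidate $e$. Initially $Z=\emptyset$ and $b=d$. Suppose that there are at most $2^\lambda$ candidates. A {\em shrinking step of ratio $r\ge2$} consists of the following tests, all made in one stage:
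\begin{itemize}
\item the individual tests of the vertices of $Z$ that have not yet been tested alone;
\item the $O(r\lambda)$ tests of Lemma~\ref{lem:sep} for the traces of the candidates on $V\setminus Z$.
\end{itemize}
Afterwards, any two candidates $e,e'$ have the same trace on $Z$ and satisfy $|e\setminus e'|<b/r$. If $b/r\le1$, only one candidate is left and we stop. Otherwise we take any candidate as the new center and $b/r$ as the new radius.

The new center has at most $b$ vertices outside the old one, and the radius at least halves in each step. So all shrinking steps together make at most $2d$ individual tests.

\subsection{Reducing the number of candidates}
Call a family of sets {\em linked} if any two distinct members intersect. The next lemma makes the candidates linked. Its second part first estimates the size of the defective set by hashing; see \cite{bh} for deterministic size estimation in classical group testing.

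\begin{lemma}\label{lem:link}
Let $\lambda\ge1$ and $1\le b\le d$, and let $\cA$ be a family of at most $2^\lambda$ sets of size at most $b$. Each of the following suffices to make the candidates in $\cA$ linked:
\begin{enumerate}
\item[(a)] one stage with $O(\lambda\log d)$ tests;
\item[(b)] $O(\log^*d)$ stages with $O(\lambda+b)$ tests in total.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the sizes of the non-empty candidates lie in $[a,aR]$, where $a\ge1$ and $R\ge2$. For $j=1,\dots,\lceil\log R\rceil$, apply Lemma~\ref{lem:sep} with $r=2$ to the candidates of size at most $2^ja$. Let $A\ne B$ be disjoint candidates with $|A|\ge|B|$, and choose $j$ with $2^{j-1}a\le|A|\le2^ja$. The tests for this $j$ distinguish $A$ from $B$. So one stage with $O(\lambda\log R)$ tests makes the candidates linked. This proves (a). For (b) it remains to reduce $R$ to a constant.

Let $k\ge1$ and $K\ge4$ be integers. We claim that at most $4\lambda/K+2k$ non-adaptive tests distinguish every member of size at most $k$ from every member of size at least $Kk$. Color the vertices independently and uniformly with $2k$ colors, and test each color class. Do this for $h=\lfloor2\lambda/(Kk)\rfloor+1$ independent colorings. A set of size at most $k$ gives at most $k$ positive responses in each coloring. A set of size at least $Kk$ does so with probability at most
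$$\Big(\binom{2k}{k}2^{-Kk}\Big)^h\le2^{-Kkh/2}<2^{-\lambda}.$$
A union bound proves the claim.

Now test the whole vertex set. If the response is negative, only the empty set remains. Otherwise let $a$ and $aR$ be the smallest and largest sizes of a candidate, and put $K=\lceil\log^2R\rceil$. Suppose that $R$ exceeds a suitable absolute constant, so that $K\ge4$ and $K^2\le\sqrt R$. In one stage, apply the claim to every $k=aK^j$ with $j\ge0$ and $Kk\le aR$. There are at most $\log R$ such values, and their sum is at most $2b/K$. So the stage makes at most $4(\lambda+b)/\log R$ tests.

Let $B$ be a smallest candidate after this stage, and let $k$ be the least number $aK^j$ with $j\ge0$ and $k\ge|B|$. Every remaining candidate has size less than $Kk$, either by the claim or because $Kk>aR$. Since $k<K|B|$, the new ratio of sizes is less than $K^2$. Repeating this, we reach a constant ratio in $O(\log^*d)$ stages. As $\log R$ at least halves each time, these stages make $O(\lambda+b)$ tests in total. \qed
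\end{proof}

The next lemma is the only place where the algorithms of Section~\ref{sec:alg} use the VC dimension.

\begin{lemma}\label{lem:thin}
Let $\cC$ be a hypergraph of rank at most $d$ and VC dimension at most $v$, where $v\ge2$. Let $|\cC|\le N$ and $0<\varepsilon\le1/2$, and put $J=\lceil\log(1/\varepsilon)\rceil$. There are vertex sets $W_0,\dots,W_{J-1}$ with the following property. If $\cG\subseteq\cC$ and the traces of $\cG$ on each $W_j$ are linked, then
$$|\cG|\le2d^2N^{\gamma+\varepsilon}.$$
\end{lemma}
\begin{proof}
Put $\Delta=2dN^{\gamma+\varepsilon}$ and $\cC_0=\cC$. Given $\cC_j$, let $W_j$ be the set of vertices that lie in at most $\Delta$ members of $\cC_j$. Let $H_j$ be the set of all other vertices, and let $\cC_{j+1}$ consist of the members of $\cC_j$ contained in $H_j$.

We claim that $|\cC_j|\le\max\{1,N^{1-x_j}\}$, where $x_j=(2^{j+1}-2)\varepsilon$. This holds for $j=0$. Assume it for $j$. If $H_j=\emptyset$, then $|\cC_{j+1}|\le1$. Otherwise $|\cC_j|>\Delta>1$, and counting incidences gives
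$$|H_j|+1\le2|H_j|\le\frac{2d|\cC_j|}{\Delta}\le N^{1/v-\varepsilon-x_j}.$$
The members of $\cC_{j+1}$ are distinct traces on $H_j$. By (\ref{eq:sauer}),
$$|\cC_{j+1}|\le N^{1-v(\varepsilon+x_j)}\le N^{1-x_{j+1}},$$
which proves the claim. Since $x_J\ge2-2\varepsilon\ge1$, we get $|\cC_J|\le1$.

If $\cG\subseteq\cC_J$ we are done. Otherwise let $j<J$ be the largest index with $\cG\subseteq\cC_j$. Some $e\in\cG$ meets $W_j$. Since the traces on $W_j$ are linked, every member of $\cG$ contains a vertex of $e\cap W_j$. There are at most $d$ such vertices, and each lies in at most $\Delta$ members of $\cC_j$. Hence $|\cG|\le d\Delta$. \qed
\end{proof}

A {\em thinning step with parameter $\varepsilon$} applies Lemma~\ref{lem:thin} to the candidates. It then runs Lemma~\ref{lem:link} on their traces on $W_0,\dots,W_{J-1}$ in parallel. If there were at most $2^\lambda$ candidates, then afterwards the logarithm of their number is at most
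\begin{equation}\label{eq:thin}
(\gamma+\varepsilon)\lambda+\log(2d^2).
\end{equation}
Version (a) of the step takes one stage and $O(J\lambda\log d)$ tests. Version (b), for sets of size at most $b$, takes $O(\log^*d)$ stages and $O(J(\lambda+b))$ tests.

\section{An $s$-stage algorithm for hypergraphs of bounded VC dimension}\label{sec:alg}

\begin{theorem}\label{thm:upper}
Let $v\ge2$, and let $E$ have rank at most $d$ and VC dimension at most $v$. For every $s\ge1$,
$$T_s(E)=O\Big(\Big(s\,d^{1/s}\Big(1-\frac1v\Big)^{s/2}+\log d\,\log\log d\Big)\log|E|+d\Big).$$
\end{theorem}
\begin{proof}
Put $L=\log|E|$. We may assume that $L\ge1$. One shrinking step of ratio $\max\{2,d\}$ uses $O(dL)$ tests, which settles the cases where $s=1$ or $d$ is bounded. If $s\ge2$ and $L\le\sqrt d$, two shrinking steps of ratio $\sqrt d$ use $O(d)$ tests. The bound for $s=\lceil\sigma\rceil$ implies the bound for all larger $s$, because $\lceil\sigma\rceil F(\lceil\sigma\rceil)=O(\sqrt{\log d})$. We therefore assume that $d$ is large, $L>\sqrt d$ and $s\le\lceil\sigma\rceil$.

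Put $\varepsilon=1/(2vs)$ and $\theta=\gamma+\varepsilon$. Then $1/2\le\theta\le1-1/(2v)$ and $\theta^s\le2\gamma^s$. Let
$$K=\max\{2,\ d^{1/s}\theta^{(s-1)/2}\}=O(1+F(s)).$$
Stage $i$ performs two steps at the same time. One is version (a) of the thinning step with parameter $\varepsilon$. The other is a shrinking step of ratio $r_i=K\theta^{-(i-1)}$. Since
$$r_1\cdots r_s=K^s\theta^{-s(s-1)/2}\ge d,$$
only one candidate is left after at most $s$ stages.

Define $\lambda_1=L$ and $\lambda_{i+1}=\theta\lambda_i+\log(2d^2)$. By (\ref{eq:thin}), stage $i$ starts with at most $2^{\lambda_i}$ candidates. For $i\le s$ we have
\begin{equation}\label{eq:lambda}
\lambda_i\le\theta^{i-1}L+2v\log(2d^2)\le2\theta^{i-1}L,
\end{equation}
because $\theta^{i-1}L\ge2^{-s}\sqrt d$ and $s=O(\sqrt{\log d})$.

Apart from individual tests, the shrinking step of stage $i$ makes $O(r_i\lambda_i)=O(KL)$ tests. There are at most $2d$ individual tests overall. The thinning steps make $O(\log(1/\varepsilon)\log d\sum_i\lambda_i)=O(L\log d\log\log d)$ tests. The total is $O(sKL+L\log d\log\log d+d)$, as claimed. \qed
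\end{proof}

For $m\ge2^d$, the bounds of Theorems~\ref{thm:lower} and~\ref{thm:upper} on the worst case over hypergraphs with at most $m$ hyperedges differ by a factor $O(\log d\log\log d)$, for every $s$. A few preliminary stages bring the number of tests down to the adaptive bound.

\begin{theorem}\label{thm:linear}
Let $v\ge2$, and let $E$ have rank at most $d$ and VC dimension at most $v$. The defective hyperedge can be found with $O(\log|E|+d)$ tests in $\sigma+O(\log\log d\cdot\log^*d)$ stages.
\end{theorem}
\begin{proof}
As before, we may assume that $d$ is large and $L=\log|E|>\sqrt d$. Put $\varepsilon=1/(2v)$ and $\theta=\gamma+\varepsilon$. Let $h=O(\log\log d)$ be the least integer with $\theta^h\le1/\log^2d$.

We run $h$ phases. Phase $i$ starts with a center $Z$ and radius $b=d/2^{i-1}$, and it first performs a shrinking step of ratio $2$. The remaining candidates $e$ have the same trace on this set $Z$, so they correspond bijectively to the sets $e\setminus Z$. These sets have size at most $b$ and form a hypergraph of VC dimension at most $v$. The phase applies to them version (b) of the thinning step with parameter $\varepsilon$.

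Define $\lambda_i$ as in the previous proof. Inequality (\ref{eq:lambda}) holds for all $i\le h+1$, since $\theta^hL\ge\sqrt d/(2\log^2d)$. Apart from individual tests, phase $i$ makes $O(\lambda_i+d/2^i)$ tests. So the phases use $O(L+d)$ tests and $O(h\log^*d)$ stages in total.

The logarithm of the number of candidates is now at most $2L/\log^2d$. Apply Theorem~\ref{thm:upper} to the candidates with $s=\lceil\sigma\rceil$. This finishes the search with $O(L+d)$ further tests. \qed
\end{proof}

\begin{corollary}\label{cor:stages}
Fix $v\ge2$ and a constant $C$ that is sufficiently large in terms of $v$. Let $S(d)$ be the least $s$ such that $T_s(E)\le C(\log|E|+d)$ for all $E$ of rank at most $d$ and VC dimension at most $v$. Then
$$\sigma-O(\log\log d)\ \le\ S(d)\ \le\ \sigma+O(\log\log d\cdot\log^*d).$$
In particular, $S(d)=(1+o(1))\sqrt{2\log d/\log\frac v{v-1}}$.
\end{corollary}
\begin{proof}
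The upper bound is Theorem~\ref{thm:linear}. Suppose that $s=S(d)\le\sigma$. Theorem~\ref{thm:lower} with $m=2^d$ gives $F(s)\le2Cs/c=O(\sqrt{\log d})$. On the other hand,
$$\log F(s)=\frac{(\sigma-s)(\sigma+s)}{2s}\log\frac1\gamma\ \ge\ (\sigma-s)\log\frac1\gamma .$$
Hence $\sigma-s=O(\log\log d)$. \qed
\end{proof}

Call a class of hypergraphs {\em hereditary} if it is closed under isomorphism, under deleting hyperedges, and under passing to the traces on a vertex set.

\begin{corollary}\label{cor:hered}
A hereditary class can be searched with $O(\log|E|+d)$ tests in $O(\sqrt{\log d})$ stages, where $d$ is the rank, if and only if its VC dimension is bounded.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:linear}. A hereditary class of unbounded VC dimension contains arbitrarily large power sets, and hence all hypergraphs. The lower bound of Corollary~\ref{cor:stages} then applies for every $v$, and $\sigma/\sqrt{\log d}$ tends to infinity with $v$. \qed
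\end{proof}

For $v=2$ the optimal number of stages is $(1+o(1))\sqrt{2\log d}$. For $v=1$ no adaptivity is needed, because such hypergraphs have a well known tree structure \cite{bd}.

\begin{proposition}\label{prop:one}
If $E$ has rank at most $d$ and VC dimension at most $1$, then $T_1(E)\le\log|E|+3d$.
\end{proposition}
\begin{proof}
Fix $Z\in E$ and test its vertices individually. It remains to search the family $\cA=\{e\setminus Z:\,e\in E\}$, which contains the empty set. For any vertices $x,y$, the families $\cA_x$ and $\cA_y$ are nested or disjoint, since otherwise all four subsets of $\{x,y\}$ would be traces. Keep one vertex for each distinct non-empty family $\cA_x$. Inclusion arranges these vertices in a tree, below an extra root that represents $\cA$. On the kept vertices, each member of $\cA$ is a path of at most $d$ vertices descending from the root, and this path determines the member.

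The children of a node $u$ represent disjoint subfamilies of $\cA_u$. By Kraft's inequality they have a binary prefix code in which the word of a child $x$ has length $\lceil\log(|\cA_u|/|\cA_x|)\rceil$. Prepend a $1$ to each word. Assign to the word of $x$ the positions that immediately follow those of the words of its ancestors. The lengths telescope along a path, so at most $\log|E|+2d$ positions are used.

Let test $j$ consist of the vertices whose word has a $1$ in position $j$. The responses spell the words along the defective path, followed by zeros. They can be decoded from left to right. \qed
\end{proof}

\section{Hypergraphs of bounded Littlestone dimension}
The following algorithm adapts the idea behind Littlestone's mistake bound \cite{lit}: each unexpected defective lowers the dimension.

\begin{theorem}\label{thm:ldup}
Fix $\ell$. If $E$ has rank at most $d$ and $\ld(E)\le\ell$, then the defective hyperedge can be found with $O(\log|E|+d)$ tests in $O(\log^*d)$ stages.
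\end{theorem}
\begin{proof}
We use induction on $\ell$. If $\ld(E)=0$, then $|E|=1$. Let $\ld(E)=\ell\ge1$. By the recursive definition, some $E_0\subseteq E$ with $2^\ell$ members has $\ld(E_0)=\ell$. Let $Z$ be the union of these members, so that $|Z|\le2^\ell d$. For $x\notin Z$ we have $E_0\subseteq E\setminus E_x$, and therefore $\ld(E_x)<\ell$.

Run Lemma~\ref{lem:link}(b) on the traces of $E$ on $V\setminus Z$. Then choose a candidate $e$ and test the vertices of $Z\cup e$ individually. If some $x\in e\setminus Z$ is defective, continue by induction with $E_x$. Otherwise $e\setminus Z$ and $e^*\setminus Z$ are disjoint members of a linked family, so both are empty. Then $e^*\subseteq Z$, and the individual tests have identified it. \qed
\end{proof}

The matching lower bound uses the fact that a single test is informative at only a bounded number of scales of the size of the defective set. Bshouty \cite{bsh} exploits this fact for non-adaptive algorithms, and we iterate it over the stages. The responses of a tuple of vertices are those of its set of entries.

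\begin{lemma}\label{lem:scale}
Fix at most $t$ tests, a non-empty set $G\subseteq[n]^k$, and an integer $w\ge1$. For some $0\le j<w$, at least a fraction $2^{-14t/w}$ of the tuples in $G^{2^j}\subseteq[n]^{2^jk}$ have the same responses.
\end{lemma}
\begin{proof}
Suppose that a test is negative on a fraction $q$ of $G$. Then it is negative on a fraction $q^{2^j}$ of $G^{2^j}$. If $q\in\{0,1\}$, its response is constant. Otherwise put $y_j=2^j\ln(1/q)$. The binary entropy satisfies $H(x)\le2\sqrt{x(1-x)}$, so
$$\sum_{j\ge0}H\big(q^{2^j}\big)\le2\sum_{j\ge0}\min\{y_j^{1/2},y_j^{-1/2}\}\le\frac4{1-2^{-1/2}}<14 .$$
Sum over the tests and average over $j<w$. For some $j$, the response vector of a uniform member of $G^{2^j}$ has entropy at most $14t/w$. Its most likely value has probability at least $2^{-14t/w}$. \qed
\end{proof}

\begin{theorem}\label{thm:ldlow}
For every $C>0$ there is a constant $C'$ with the following property. Whenever $1\le s\le\frac12\log^*d-C'$, some linear hypergraph $E$ of rank at most $d$ satisfies $T_s(E)>C(\log|E|+d)$.
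\end{theorem}
\begin{proof}
Put $Q=\lceil672C\rceil$ and $P_s=1$. For $i=s,\dots,1$ put $w_i=QP_i^2$ and $P_{i-1}=2^{w_i}P_i$. Then $P_{i-1}\ge2P_i$. Moreover $P_{i-1}\le2^{2^{P_i}}$ once $P_i$ exceeds a constant depending on $Q$. Hence $2P_0\le d$ if $C'$ is large enough. Let $n$ be sufficiently large in terms of $d$ and $C$, and put $t=\lfloor3C\log n\rfloor$.

\smallskip\noindent{\em The hypergraph.}
For each $k=2,\dots,d$, sample $M=\lceil n^{5/4}\rceil$ independent uniform tuples from $[n]^k$. Call a sample {\em bad} if it has a repeated entry or shares two distinct vertices with another sample. The expected number of bad samples is at most
$$dM\Big(\frac{d^2}n+dM\frac{d^4}{n^2}\Big)=O(d^6\sqrt n).$$
A {\em cell} is the set of all tuples in some $[n]^k$, $2\le k\le d$, that give prescribed responses to $t$ prescribed tests. There are at most $d\,2^{(n+1)t}$ cells. By the Chernoff bound, a cell of density at least $n^{-1/8}$ contains fewer than $n^{9/8}/2$ samples with probability at most $\exp(-n^{9/8}/8)$.

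By a union bound and Markov's inequality, we can fix the samples so that every such cell contains two samples that are not bad. Let $E$ consist of the entry sets of the samples that are not bad. These sets are distinct, $E$ is linear, and $|E|\le n^2$. Since $C(\log|E|+d)\le3C\log n$, it suffices to show that $E$ is not $(s,t)$-searchable.

\smallskip\noindent{\em The adversary.}
After stage $i$ we keep a set $G_i\subseteq[n]^{k_i}$ of tuples consistent with all responses so far. Start with $k_0=2$ and $G_0=[n]^2$. In stage $i$, apply Lemma~\ref{lem:scale} to the tests of the stage, with $G=G_{i-1}$ and $w=w_i$. Give the responses provided by the lemma, and let $G_i\subseteq G_{i-1}^{2^j}$ be the set of tuples that have them. A concatenation of tuples with equal responses has those same responses. So $G_i$ is consistent with the earlier stages as well.

We have $k_i\le2^{w_i}k_{i-1}$, and thus $2\le k_s\le2P_0\le d$. Put $a_i=\log(n^{k_i}/|G_i|)$. Then $a_0=0$ and $a_i\le2^{w_i}a_{i-1}+14t/w_i$. Multiplying by $P_i$ gives
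$$P_ia_i\le P_{i-1}a_{i-1}+\frac{14t}{QP_i}.$$
Since $\sum_i1/P_i\le2$ and $P_s=1$, we obtain $a_s\le28t/Q\le\frac18\log n$. The tests and responses of the whole run, padded with empty tests, therefore define a cell of density at least $n^{-1/8}$. Two distinct hyperedges of $E$ are still candidates, so the algorithm fails. \qed
\end{proof}

Linear hypergraphs have Littlestone dimension at most two, which gives the remaining entry of the table in the introduction.

\begin{corollary}
For every fixed $\ell\ge2$, $\Theta(\log^*d)$ stages are necessary and sufficient to search all hypergraphs of rank at most $d$ and Littlestone dimension at most $\ell$ with $O(\log|E|+d)$ tests.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{ablp} Alon, N., Bar-Noy, A., Linial, N., Peleg, D.: A lower bound for radio broadcast. J. Comput. System Sci. 43, pp. 290--298 (1991)

\bibitem{bd} Ben-David, S.: 2 notes on classes with Vapnik--Chervonenkis dimension 1. arXiv:1507.05307 (2015)

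\bibitem{bsh} Bshouty, N.H.: A tight scale-locality bound for partial detection in non-adaptive group testing. arXiv:2608.11858 (2026)

\bibitem{bh} Bshouty, N.H., Haddad-Zaknoon, C.A.: Optimal deterministic group testing algorithms to estimate the number of defectives. Theoret. Comput. Sci. 874, pp. 46--58 (2021)

\bibitem{cev} Chepoi, V., Estellon, B., Vax\`es, Y.: Covering planar graphs with a fixed number of balls. Discrete Comput. Geom. 37, pp. 237--244 (2007)

\bibitem{sofsem} De Bonis, A.: Group testing in arbitrary hypergraphs and related combinatorial structures. In: SOFSEM 2024, LNCS 14519, pp. 154--168. Springer (2024)

\bibitem{db} De Bonis, A.: Improved bounds for group testing in arbitrary hypergraphs. arXiv preprint (April 2024)

\bibitem{dgv} De Bonis, A., G\c asieniec, L., Vaccaro, U.: Optimal two-stage algorithms for group testing problems. SIAM J. Comput. 34, pp. 1253--1270 (2005)

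\bibitem{dor} Dorfman, R.: The detection of defective members of large populations. Ann. Math. Statist. 14, pp. 436--440 (1943)

\bibitem{dh} Du, D.Z., Hwang, F.K.: Pooling Designs and Nonadaptive Group Testing. World Scientific (2006)

\bibitem{ekt} Erd\H os, P., Kierstead, H.A., Trotter, W.T.: The dimension of random ordered sets. Random Structures Algorithms 2, pp. 253--275 (1991)

\bibitem{gls} Gonen, M., Langberg, M., Sprintson, A.: Group testing on general set-systems. In: IEEE ISIT 2022, pp. 874--879 (2022). arXiv:2202.04988

\bibitem{lit} Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2, pp. 285--318 (1988)

\bibitem{mat} Matou\v sek, J.: Lectures on Discrete Geometry. Springer (2002)

\bibitem{niko} Nikolopoulos, P., Srinivasavaradhan, S.R., Guo, T., Fragouli, C., Diggavi, S.: Group testing for connected communities. In: AISTATS 2021, PMLR 130, pp. 2341--2349 (2021)

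\bibitem{nss} Nikpey, H., Sarkar, S., Saeedi Bidokhti, S.: Group testing with general correlation using hypergraphs. arXiv:2412.17751 (2024)

\bibitem{sauer} Sauer, N.: On the density of families of sets. J. Combin. Theory Ser. A 13, pp. 145--147 (1972)

\bibitem{shelah} Shelah, S.: A combinatorial problem; stability and order for models and theories in infinitary languages. Pacific J. Math. 41, pp. 247--261 (1972)

\bibitem{tri} Triesch, E.: A group testing problem for hypergraphs of bounded rank. Discrete Appl. Math. 66, pp. 185--188 (1996)

\bibitem{vor} Vorobyev, I.: Note on generalized group testing. arXiv:2211.04264 (2022)

\end{thebibliography}
\end{document}
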